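# The Optimality of Momentum for Nonsmooth Log-Concave Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The basic nonsmooth problem in log-concave sampling is to draw from a density proportional to $\exp(-f(x)-\frac{\mu}{2}\|x\|^2)$ on $\mathbb R^d$, where $f$ is convex and $G$-Lipschitz. Proximal samplers solve it with $\widetilde O(\kappa)$ queries, where $\kappa=G^2/\mu$. Momentum is now known to accelerate sampling from smooth densities, but it has remained open *whether acceleration is possible without smoothness or a warm start*. We show that it is. We give a momentum sampler that starts from a Gaussian and reaches KL error $\epsilon$ with $\widetilde O(\sqrt\kappa+(\kappa d)^{1/4})$ expected first-order queries. The dependence on $1/\epsilon$ is polylogarithmic. We also prove that every algorithm needs $\Omega(\min\{\sqrt\kappa,d\})$ queries. The first-order complexity is therefore $\widetilde\Theta(\sqrt\kappa)$ for all $d\le\kappa\le d^2$. The design has a parallel in the theory of accelerated SGD, where momentum tolerates noise that is confined to directions of high curvature. We create this structure by moving a ball above the graph of $f$ and randomizing its collisions only along the normal.

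## 1 Introduction

Log-concave sampling underlies Bayesian inference, private learning and high-dimensional integration. Many of its targets are nonsmooth, because they involve $\ell_1$ penalties, hinge losses or constraints. The standard model for such targets is

$$
\pi(dx)\propto\exp\Big(-f(x)-\frac\mu2\|x\|^2\Big)\,dx,\qquad f:\mathbb R^d\to\mathbb R\ \text{ convex and $G$-Lipschitz}. \tag{1.1}
$$

An algorithm may ask for the value and a subgradient of $f$ at any point. The parameter $\kappa=G^2/\mu$ plays the role of a condition number. For example, $f=\beta\|\cdot\|_1$ has $\kappa=d\beta^2/\mu$, which is at least $d$ once $\beta^2\ge\mu$.

The benchmark for (1.1) is $\widetilde O(\kappa)$ queries (Gopi, Lee and Liu, 2022; Fan, Yuan and Chen, 2023). This is the cost of a random walk that covers a distance $1/\sqrt\mu$ in steps of length $1/G$. A method that keeps its velocity might need only $\sqrt\kappa$ steps.

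For smooth potentials, recent work has realized speedups of this kind (Chen, Chewi, Lu and Zhang, 2026; Lu and Luo, 2026b). For nonsmooth potentials there is an obstacle. A subgradient can change by order $G$ over an arbitrarily short distance, so it acts like a very noisy gradient, and momentum accumulates noise. In nonsmooth optimization, momentum cannot improve the dimension-free rate of the subgradient method.

One motivation for trying momentum anyway is a result of Zhang, Liu, Chen and Fang (2024) on stochastic quadratic optimization. They show that the heavy ball improves the order of the convergence rate even at a constant noise level, provided that the noise covariance is dominated by the Hessian. Under that condition the flat directions, which are the ones that need momentum, receive little noise.

The noise in our sampler has a similar structure. We lift (1.1) to the epigraph of $f$, which moves all the curvature of $f$ into a wall. A ball moves above the wall under gravity. At each collision we redraw its normal velocity and keep its tangential velocity. Three facts then give the result.

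(i) *The noise does not slow mixing.* A normal kick points toward every point of the epigraph, whatever its size. It therefore has a favourable sign in the transport inequality that drives acceleration, and no variance term appears.

(ii) *The noise limits the number of collisions.* Each kick supplies at least a constant amount of upward momentum on average, and gravity removes upward momentum at a fixed rate. This bounds the collision rate even far from equilibrium, so no warm start is needed.

(iii) *Each collision is cheap.* Along a typical flight the collision intensity is monotone. The next collision can then be sampled exactly with logarithmically many queries.

### 1.1 Our Contributions

- We sample from (1.1) to KL error $\epsilon$ with $\widetilde O(\sqrt\kappa+(\kappa d)^{1/4})$ expected queries from a cold start. This improves on $\widetilde O(\kappa)$ when $\kappa\gg d^{1/3}$, and the improvement is quadratic when $\kappa\ge d$.
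- We prove a lower bound of $\Omega(\min\{\sqrt\kappa,d\})$ for all randomized algorithms. This determines the complexity up to logarithmic factors when $d\le\kappa\le d^2$.
- We remove strong convexity. A convex $G$-Lipschitz potential whose distribution has second moment $R^2$ can be sampled with $\widetilde O(GR)$ queries.

## 2 Related Works

**Momentum under anisotropic noise.** Dieuleveut, Flammarion and Bach (2017) and Pan et al. (2024) analyze accelerated stochastic methods for quadratics when the Hessian dominates the noise covariance. Zhang et al. (2024) identify high-dimensional classes on which the stochastic heavy ball is minimax optimal, with a lower bound built on a hypercube. These papers do not consider sampling. Our collision noise resembles their anisotropic noise, but our proofs do not invoke their theorems.

**Nonsmooth log-concave sampling.** Subgradient Langevin methods have polynomial dependence on $1/\epsilon$ (Durmus, Majewski and Miasojedow, 2019). Proximal samplers achieve polylogarithmic dependence at cost $\widetilde O(\kappa)$ (Gopi et al., 2022; Fan et al., 2023). Gopi et al. need only unbiased function values. Their lower bound concerns that weaker oracle and does not conflict with our result. Geometric random walks with rounding avoid polynomial dependence on $\kappa$, but their known query bounds are at least quadratic in $d$ (Lovász and Vempala, 2007; Kook and Vempala, 2025).

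**Accelerated mixing.** Lu and Wang (2022) give $L^2$ rates for piecewise deterministic samplers, including the rate $\sqrt{\mu/d}$ for the bouncy particle sampler. Eberle and Lörler (2024) prove a square-root speedup in $L^2$ for Hamiltonian dynamics with specular reflection in convex domains. Their result is the closest to ours. However, an $L^2$ estimate costs a factor equal to the logarithm of the initial density ratio, and for (1.1) this factor can be of order $\kappa$. An $L^2$ estimate also does not control the number of collisions far from equilibrium.

Lu (2026) obtained accelerated decay in entropy for underdamped Langevin dynamics by pairing the velocity with an optimal transport map. Monmarché and Wang (2026) and Mitra et al. (2026) study the corresponding question for randomized Hamiltonian Monte Carlo. The transport calculation in our Lemma B.5 comes from this line of work. We extend it to random collisions with a nonsmooth wall, and prove it by a regularization that needs no smoothness of the law.

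Query bounds for kinetic samplers appear in Lu and Luo (2026a,b), Chen, Chewi, Rakhlin and Zhang (2026), and Chen, Chewi, Lu and Zhang (2026). As far as we know, they all assume a Lipschitz gradient.

**Samplers with collisions.** The components of our dynamics have appeared separately. Reflection at the graph of a density is used in slice sampling (Neal, 2003), and an exponential lift to the epigraph is used by Kook and Vempala (2025). Harmonic flights between collisions appear in Pakman and Paninski (2014) and Bierkens et al. (2020). Michel, Durmus and Sénécal (2020) redraw the velocity component along the gradient. Our contribution is the combination of these components, the collision count, and the resulting complexity bound.

## 3 Problem Setup and Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $t_+=\max\{t,0\}$, $W_2$ for the quadratic Wasserstein distance, and $h(\varrho)=-\int\varrho\log\varrho$ for differential entropy. The standard Gaussian law on $\mathbb R^{d+1}$ is $\gamma$. We identify measures with their densities. The letter $C$ denotes universal constants, and $\widetilde O$ hides polylogarithmic factors in the problem parameters and $1/\epsilon$.

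**Assumption 3.1.** The function $f$ is convex and $G$-Lipschitz. A query at $x$ returns $f(x)$ and $g(x)\in\partial f(x)$, where $g$ is an arbitrary Borel selection.

Algorithms know $G$, $\mu$ and $d$, use exact real arithmetic, and may draw standard random variables. We assume $\kappa\ge1$, enlarging $G$ if necessary. After rescaling $x$ and adding a constant to $f$, we may take $\mu=1$, $G=\sqrt\kappa$ and $f(0)=0$.

We use two standard results from optimal transport.

- *Talagrand's inequality* (Otto and Villani, 2000; Bobkov and Ledoux, 2000). If $\pi$ is $1$-strongly log-concave, then $W_2^2(\rho,\pi)\le2\,\mathrm{KL}(\rho\|\pi)$ for every $\rho$.
- *The Jacobian equation* (McCann, 1997). Let $\varrho,\nu$ be probability densities, and let $\phi$ be convex with $\nabla\phi$ pushing $\varrho$ to $\nu$. Then $\varrho=\nu(\nabla\phi)\det\nabla^2\phi$ holds $\varrho$-almost everywhere. Here $\nabla^2\phi$ is the density of the absolutely continuous part of the distributional Hessian $D^2\phi$.

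### 3.1 Algorithm

Fix $\epsilon\in(0,1/2]$ and a sufficiently large universal constant $C_0\ge100$. Set

$$
r=C_0\sqrt{\kappa+d+\log(1/\epsilon)},\quad B=\sqrt{2Gr},\quad\Lambda=\frac{r^{10}}{\epsilon^2},\quad T=3,\quad L=\Big\lceil6\log\frac{2B^2}{\epsilon}\Big\rceil. \tag{3.1}
$$

Then $1\le G\le B\le r$. The constants $C$ in our lemmas do not depend on $C_0$.

The ball has position $z=(x,y)\in\mathbb R^d\times\mathbb R$ and velocity $v=(p,w)$. Define

$$
U(z)=\tfrac12\|x\|^2+By,\qquad c(z)=\frac{f(x)}B-y,\qquad n(z)=\Big(\frac{g(x)}B,\,-1\Big),\qquad\hat n=\frac n{\|n\|}.
$$

The set $\mathcal K=\{c\le0\}$ is the epigraph of $f/B$. The vector $n(z)$ is a subgradient of $c$ and satisfies $1\le\|n\|\le\sqrt2$. The dynamics alternates between flights and collisions.

*Flights.* Between collisions, $\dot z=v$ and $\dot v=-\nabla U(z)$. That is,

$$
x_s=x\cos s+p\sin s,\qquad y_s=y+ws-\tfrac12Bs^2. \tag{3.2}
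$$

*Collisions.* These occur at rate

$$
\lambda(z,v)=\Lambda\,\mathbf 1\{c(z)>0\}\,\langle n(z),v\rangle_+. \tag{3.3}
$$

At a collision we draw an independent Rayleigh variable $\chi$, with density $te^{-t^2/2}$ on $t>0$, and set

$$
v\leftarrow v-\big(\langle\hat n,v\rangle+\chi\big)\hat n. \tag{3.4}
$$

Since $\Lambda$ is finite, the ball may enter the wall slightly. This allows exact simulation without root finding (Lemma B.6).

> **Algorithm 1: Heavy ball with normal noise**
>
> 1. Draw $x\sim\rho_0=N\big(0,(1+G/r)^{-1}I_d\big)$.
> 2. For stages $\ell=1,\dots,L$:
>    - Set $y=(f(x)+E)/B$ with $E\sim\mathrm{Exp}(1)$, and draw $v\sim\gamma$.
>    - Draw $\tau\in[0,T]$ with density $2(T-t)/T^2$.
>    - Run (3.2)–(3.4) for time $\tau$, and keep the final $x$.
> 3. Return $x$.

**Remark 3.2.** The collisions satisfy a version of the noise condition of Zhang et al. (2024). The second moment of a kick is a multiple of $nn^\top$. The wall potential $\Lambda c_+$ has a singular Hessian term $\Lambda\delta_0(c)\,nn^\top$ in the same direction. By contrast, a bouncy particle sampler applied directly to $f$ perturbs the velocity along $\nabla f$, where $f$ need not have any curvature.

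## 4 Main Results

Section 4.1 gives the upper bound and Section 4.2 the lower bound. Section 4.3 compares them and treats targets that are not strongly log-concave.

### 4.1 Upper Bound

**Theorem 1.** *Under Assumption 3.1, the output law $\rho_L$ of Algorithm 1 satisfies $\mathrm{KL}(\rho_L\|\pi)\le\epsilon$. The algorithm can be run exactly with an expected number of queries*

$$
O\Big(\kappa^{1/4}\big(\kappa+d+\log\tfrac1\epsilon\big)^{1/4}\,\log^2\frac{\kappa+d}{\epsilon}\Big).
$$

The algorithm uses $O(d)$ arithmetic operations per query. It needs neither a warm start nor the mode of $\pi$.

### 4.2 Information-theoretic Lower Bound

Let $Q(\kappa,d)$ be the infimum of the worst-case expected number of queries, over all randomized algorithms whose output is within total variation distance $1/8$ of $\pi$ for every $f$ and $g$ in Assumption 3.1. Computation between queries is unrestricted.

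**Theorem 2.** *For all $\kappa\ge1$ and $d\ge1$,*

$$
Q(\kappa,d)\ge\tfrac14\min\big\{d,\lfloor\sqrt\kappa/9\rfloor\big\}.
$$

### 4.3 Optimality Analysis and Extensions

#### 4.3.1 Optimality for strongly log-concave targets

Take $\epsilon=1/32$ in Theorem 1 and apply Pinsker's inequality. Together with Theorem 2, this gives the following.

**Theorem 3.** *If $\kappa\ge81$ and $d\le\kappa\le d^2$, then $Q(\kappa,d)=\Omega(\sqrt\kappa)$ and $Q(\kappa,d)=O(\sqrt\kappa\log^2\kappa)$.*

Our bounds do not match when $\kappa\ll d$ or $\kappa\gg d^2$.

#### 4.3.2 Targets without strong convexity

**Theorem 4.** *Let $\epsilon\in(0,1/2]$.*

*(a) Let $f$ satisfy Assumption 3.1, and suppose that $\pi_f\propto e^{-f}$ is a probability law with $\mathbb E_{\pi_f}\|x\|^2\le R^2$ for a known $R$. Then $\pi_f$ can be sampled to total variation error $\epsilon$ with $O(GR\log^3(GR/\epsilon))$ expected queries.*

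*(b) Let $K$ be a convex body that contains the unit ball, and whose uniform law has second moment at most $R^2$. That law can be sampled to total variation error $\epsilon$ with $O(dR\log^3(dR/\epsilon))$ expected first-order queries to the gauge $\|x\|_K=\inf\{t>0:x\in tK\}$.*

In (b), the classical bound for hit-and-run is $\widetilde O(d^2R^2)$ steps from a warm start (Lovász and Vempala, 2006). Hit-and-run needs only a membership oracle, which is weaker than ours. For a polytope given by inequalities, either oracle can be implemented with one matrix–vector product.

## 5 Proof of Main Theorems

We derive Theorems 1 and 2 from lemmas that are proved in Appendices B and A, respectively. Theorem 4 is proved in Appendix C.

### 5.1 Proof of Theorem 1

Let $Z=\int e^{-f(x)-\|x\|^2/2}dx$ and $\omega=-\log(1-B/\Lambda)$, so that $\omega\le2\epsilon^2/r^9$. Define

$$
\Pi=\frac BZ\,e^{-U}\mathbf 1_{\mathcal K},\qquad\Pi_\Lambda=\frac BZ\,e^{-U-\Lambda c_+-\omega},\qquad\mathsf m=\Pi_\Lambda\otimes\gamma.
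$$

The change of variables $(x,y)\mapsto(x,c)$ preserves volume, and $U=f(x)+\frac12\|x\|^2-Bc$. Hence $\Pi$ and $\Pi_\Lambda$ are probability laws. Under each of them, $x$ has law $\pi$ and is independent of $c$. Under $\Pi$ we have $-Bc\sim\mathrm{Exp}(1)$, as at the start of a stage. Moreover, $\Pi=e^\omega\Pi_\Lambda$ on $\mathcal K$.

Put $\lambda^-(z,v)=\lambda(z,-v)$. The first lemma says that $\mathsf m$ is invariant.

**Lemma B.1.** *Suppose the law of $(z_0,v_0)$ is at most $M'\mathsf m$ for some finite $M'$. Then the expected number of collisions in $[0,T]$ is finite, and the law of $(z_t,v_t)$ is at most $M'\mathsf m$ for all $t$. For measurable $F\ge0$, the expected sum of $F$ over the post-collision states in $[0,T]$ is at most $M'T\int F\lambda^-\,d\mathsf m$.*

For the analysis, we continue each stage up to time $T$. The *amplitude* of a flight is the value of $A=(\|x\|^2+\|v\|^2)^{1/2}$ at its start. A flight is *regular* if $A\le r$.

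**Lemma B.2.** *We have $\rho_0\le e^{B^2}\pi$. In every stage and at every time, the law of $(z_t,v_t)$ is at most $M\mathsf m$, where $M=e^{B^2+1}$. In every stage,*

$$
\Lambda\,\mathbb E\sum_{\text{irregular flights}}A\le C\epsilon/r^3.
$$

The factor $M$ is exponentially large, so equilibrium averages say little about the process. The next two lemmas hold nevertheless.

**Lemma B.3.** *In every stage, the number $N$ of collisions in $[0,T]$ satisfies $\mathbb EN\le6B$.*

**Lemma B.4.** *In every stage, $\int_0^T\mathbb E[\Lambda c_+(z_t)]\,dt\le C\epsilon/r$.*

Let $\varrho_t$ be the law of $z_t$ within a stage, and define

$$
\mathcal F(\varrho)=\int U\,d\varrho-h(\varrho),\qquad H^z_t=\mathrm{KL}(\varrho_t\|\Pi_\Lambda),\qquad H^v_t=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(v_t\mid z_t)\,\|\,\gamma\big).
$$

**Lemma B.5.** *In every stage,*

$$
\frac2{T^2}\int_0^T(T-t)\big[\mathcal F(\varrho_t)-\mathcal F(\Pi)-2H_t^v\big]\,dt\le\frac{W_2^2(\varrho_0,\Pi)}{T^2}.
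$$

**Lemma B.6.** *Given its initial state, a flight can be simulated exactly up to and including its next collision, or up to the end of the stage. The expected number of queries is at most $C\log(r/\epsilon)$ if the flight is regular, and at most $C\Lambda A$ otherwise.*

**Proof of Theorem 1.** Consider a stage with input law $\rho$ and output law $\rho^+$. Write $H=\mathrm{KL}(\rho\|\pi)$.

The initial state has relative entropy $H+\omega$ with respect to $\mathsf m$. Lemma B.1 with $M'=1$ shows that $\mathsf m$ is invariant. Data processing and the chain rule therefore give

$$
H_t^z+H_t^v\le H+\omega. \tag{5.1}
$$

Since $\mathcal F(\Pi)=\log(B/Z)$, we also have

$$
\mathcal F(\varrho_t)-\mathcal F(\Pi)=H_t^z-\mathbb E[\Lambda c_+(z_t)]-\omega. \tag{5.2}
$$

Couple $\rho$ and $\pi$ optimally, and lift both points with the same exponential variable. Since $f/B$ is $1$-Lipschitz, Talagrand's inequality gives

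$$
W_2^2(\varrho_0,\Pi)\le2W_2^2(\rho,\pi)\le4H. \tag{5.3}
$$

Substitute (5.1)–(5.3) into Lemma B.5 and apply Lemma B.4. This yields

$$
3\,\mathbb E_\tau H^z_\tau\le2H+\frac{4H}{T^2}+3\omega+\frac{C\epsilon}r.
$$

The $x$-marginal of $\Pi_\Lambda$ is $\pi$. By convexity of relative entropy and data processing, $\mathrm{KL}(\rho^+\|\pi)\le\mathbb E_\tau H_\tau^z$. With $T=3$ we obtain

$$
\mathrm{KL}(\rho^+\|\pi)\le\tfrac56\,\mathrm{KL}(\rho\|\pi)+C\epsilon/r.
$$

Lemma B.2 gives $\mathrm{KL}(\rho_0\|\pi)\le B^2$. Hence

$$
\mathrm{KL}(\rho_L\|\pi)\le e^{-L/6}B^2+6C\epsilon/r\le\epsilon,
$$

provided that $C_0\ge12C$.

It remains to count queries. A stage makes one query to set $y$ and has at most $N+1$ flights. Condition on the start of each flight and apply Lemmas B.6, B.3 and B.2. The expected cost of the stage is at most

$$
1+C(6B+1)\log(r/\epsilon)+C\epsilon/r^3.
$$

Multiplying by $L$ and substituting (3.1) proves the theorem. ∎

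### 5.2 Proof of Theorem 2

Let $k=\min\{d,\lfloor G/9\rfloor\}$. We may assume $k\ge1$. For a vertex $\theta\in\{-1,1\}^k$, define

$$
f_\theta(x)=G\max_{i\le k}|x_i-\theta_i|,
$$

and let $\pi_\theta$ be the corresponding target. Each $f_\theta$ is convex and $G$-Lipschitz. The two lemmas below show that one sample reveals $\theta$, whereas one query reveals only a few of its bits.

**Lemma A.1.** *If $x\sim\pi_\theta$, then $\operatorname{sign}(x_i)=\theta_i$ for all $i\le k$ with probability at least $7/8$.*

**Lemma A.2.** *There are subgradient selections for the functions $f_\theta$ with the following property. If $\theta$ is uniform, an algorithm that makes $Q$ queries in expectation identifies $\theta$ with probability at most $\frac12+\frac Qk$.*

**Proof of Theorem 2.** Consider a sampler with total variation error at most $1/8$. By Lemma A.1, the signs of its output identify $\theta$ with probability at least $3/4$. Lemma A.2 then gives $Q\ge k/4$. ∎

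## 6 Conclusion

Momentum accelerates log-concave sampling without any smoothness, once the noise is confined to the normal direction of the epigraph. The resulting sampler needs no warm start, and it is optimal up to logarithmic factors for $d\le\kappa\le d^2$.

Two ranges remain open. For $\kappa\ll d$, we do not know whether the term $(\kappa d)^{1/4}$ is necessary. For $\kappa\gg d^2$, our lower bound stays at $\Omega(d)$, and methods that learn a preconditioner eventually outperform ours.

## A Deferred Proof of Theorem 2

**Proof of Lemma A.1.** The vector $u=(x_i-\theta_i)_{i\le k}$ has density proportional to $e^{-W}$, where $W(u)=G\|u\|_\infty+\frac12\|u+\theta\|^2$. Integration by parts gives

$$
k=\mathbb E\langle u,\nabla W(u)\rangle=\mathbb E\big[G\|u\|_\infty+\|u\|^2+\langle u,\theta\rangle\big]\ge(G-k)\,\mathbb E\|u\|_\infty.
$$

Since $G\ge9k$, we get $\mathbb E\|u\|_\infty\le1/8$. By Markov's inequality, $\|u\|_\infty<1$ with probability at least $7/8$. On that event all the signs agree. ∎

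**Proof of Lemma A.2.** We use the string-guessing argument of Braun, Guzmán and Pokutta (2017). Given a query $x$, order the indices $i\le k$ by decreasing $|x_i|$, breaking ties by index. Let $i^*$ be the first maximizer of $|x_i-\theta_i|$ in this order. The oracle returns the subgradient $G\operatorname{sign}(x_{i^*}-\theta_{i^*})e_{i^*}$, with $\operatorname{sign}(0)=0$.

We expose the bits of $\theta$ as they are needed. At each query, scan the unexposed indices in the above order and expose each in turn. Stop after the first $i$ with $\theta_ix_i\le0$, or when no index remains. Any index $j$ that is still unexposed comes after $i$ and satisfies

$$
|x_j-\theta_j|\le|x_j|+1\le|x_i|+1=|x_i-\theta_i|.
$$

Thus the exposed bits determine the oracle's answer, and the other bits remain uniform given the history.

Each newly exposed bit stops the scan with probability at least $1/2$. The expected total number of exposed bits is therefore at most $2Q$. By Markov's inequality, all $k$ bits are exposed with probability at most $2Q/k$. If some bit is unexposed, any guess is correct with conditional probability at most $1/2$. The success probability is at most $\frac12+\frac12\cdot\frac{2Q}k$. ∎

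## B Deferred Proof of Theorem 1

### B.1 Properties of the Dynamics

Along a flight, write $c(s)=c(z_s)$ and $\dot c(s)=\langle n(z_s),v_s\rangle$. By convexity,

$$
c(s')-c(s)\ge\langle n(z_s),z_{s'}-z_s\rangle,
$$

with equality at $s'=s$. Hence $\dot c(s)$ is the derivative of the locally Lipschitz function $c(s)$ wherever that derivative exists.

On a regular flight, $\|\ddot x_s\|\le r$ and $\ddot y_s=-B$. Since $B-Gr/B=B/2$, Taylor's formula gives

$$
c(s')\ge c(s)+\dot c(s)(s'-s)+\tfrac B4(s'-s)^2\qquad\text{for all }s,s'. \tag{B.1}
$$

So along a regular flight, $c$ is strongly convex in time, with subgradient $\dot c$.

**Proof of Lemma B.1.** For a measure $q$ on states, let $S_tq$ be its image under a flight of duration $t$, with killing at rate $\lambda$. Let $Jq$ be the image of $\lambda q$ under the collision rule (3.4).

Under $\gamma$, the component $\alpha=\langle\hat n,v\rangle$ is standard normal and independent of the tangential part. Weighting by $\alpha_+$ makes $\alpha$ Rayleigh, and a collision replaces it by the negative of an independent Rayleigh variable. Therefore $J\mathsf m=\lambda^-\mathsf m$.

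Flights preserve volume and the energy $U+\frac12\|v\|^2$. Along a flight, $\frac d{ds}\Lambda c_+=\lambda-\lambda^-$ almost everywhere. Hence

$$
\frac d{ds}\mathsf m(z_s,v_s)=-\lambda\mathsf m+\lambda^-\mathsf m.
$$

Variation of constants now gives

$$
\mathsf m=S_t\mathsf m+\int_0^tS_{t-s}J\mathsf m\,ds.
$$

Let $q_t^{(j)}$ be the law at time $t$, restricted to paths with at most $j$ collisions so far. Put $q^{(-1)}=0$. Decomposing at the last collision gives

$$
q_t^{(j)}=S_tq_0+\int_0^tS_{t-s}Jq_s^{(j-1)}\,ds.
$$

By induction, $q_t^{(j)}\le M'\mathsf m$ for all $j$. The expected sum of $F$ over the first $j+1$ post-collision states in $[0,T]$ is

$$
\int_0^T\!\!\int F\,d\big(Jq_s^{(j)}\big)\,ds\le M'T\int F\lambda^-\,d\mathsf m.
$$

For $F=1$ the right side is finite and independent of $j$, so the process does not explode. Letting $j\to\infty$ proves all the claims. ∎

**Proof of Lemma B.2.** Put $\eta=G/r$, so that $\eta\le1/100$. Then $|f(x)|\le G\|x\|\le\frac12Gr+\frac\eta2\|x\|^2$. Comparing Gaussian integrals gives

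$$
\frac{\rho_0}\pi\le e^{Gr}\Big(\frac{1+\eta}{1-\eta}\Big)^{d/2}\le e^{Gr+2\eta d}\le e^{B^2},
\qquad
\mathbb E_\pi e^{\|x\|^2/4}\le e^{Gr}\Big(\frac{1+\eta}{1/2-\eta}\Big)^{d/2}\le e^{Gr}5^{d/2}.
$$

Suppose the input law of a stage is at most $M'\pi$. Then its initial state has law at most $M'e^\omega\mathsf m$. By Lemma B.1 this bound persists, so the output law is at most $M'e^\omega\pi$. Since $L\omega\le1$, the bound $M\mathsf m$ holds in every stage.

Next, $\mathbb E_\gamma e^{\|v\|^2/4}=2^{(d+1)/2}$, so $\mathbb E_{\mathsf m}e^{A^2/4}\le e^{Gr+2d}$. We also have $A^2\mathbf 1\{A>r\}\le8e^{A^2/4-r^2/8}$. Since $C_0\ge100$, it follows that

$$
M\,\mathbb E_{\mathsf m}\big[A^2\mathbf 1\{A>r\}\big]\le8e^{3Gr+2d+1-r^2/8}\le8e^{-r^2/16}.
$$

A flight begins either at time $0$ or at a collision, and $\lambda^-\le\sqrt2\Lambda A$. Lemma B.1 therefore gives

$$
\Lambda\,\mathbb E\sum_{\text{irregular}}A\le C\Lambda^2e^{-r^2/16}=Cr^{20}\epsilon^{-4}e^{-r^2/16}\le C\epsilon/r^3.
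$$

The last step uses $e^{-r^2/32}\le\epsilon^5$ and $r^{23}e^{-r^2/32}\le C$. ∎

We record two more facts. The mean acceleration of the ball is

$$
a(z,v)=-\nabla U(z)-\lambda(z,v)\big(\langle\hat n,v\rangle+\mathbb E\chi\big)\hat n.
$$

Let $F(t,z)$ be a $C^1$ vector field with bounded first derivatives. Apply the chain rule between collisions and the compensation formula to the collisions. This shows that $\mathbb E\langle v_t,F(t,z_t)\rangle$ is absolutely continuous in $t$, with

$$
\frac d{dt}\mathbb E\langle v_t,F\rangle=\mathbb E\big[\langle v_t,\partial_tF+(\nabla F)v_t\rangle+\langle a,F\rangle\big]\quad\text{for almost every }t. \tag{B.2}
$$

All terms are integrable, because Lemma B.2 bounds every polynomial moment of the state uniformly in $t$.

Finally, suppose $\lambda(z,v)>0$ and $z'\in\mathcal K$. Then $\langle\hat n,v\rangle>0$ and $\langle n(z),z-z'\rangle\ge c(z)-c(z')>0$. Together with the convexity of $U$, this gives, for all $(z,v)$,

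$$
\langle a(z,v),z-z'\rangle\le U(z')-U(z)\qquad\text{for every }z'\in\mathcal K. \tag{B.3}
$$

This is the step that uses the direction of the noise.

### B.2 Proof of Lemmas B.3 and B.4

**Proof of Lemma B.3.** The last coordinate of $-\hat n$ is at least $1/\sqrt2$, and $\mathbb E\chi>5/4$. So the last coordinate of $a$ is at least $-B+\frac56\lambda$. Apply (B.2) with $F=e_{d+1}$. Since $\mathbb Ew_0=0$ and $\mathbb EN=\int_0^T\mathbb E\lambda\,dt$, we obtain

$$
\tfrac56\,\mathbb EN\le BT+\mathbb Ew_T.
$$

By Jensen's inequality and Lemma B.2, $e^{\beta\mathbb Ew_T}\le Me^{\beta^2/2}$ for all $\beta>0$. Hence $\mathbb Ew_T\le\sqrt{2\log M}\le2B$. With $T=3$, this gives $\mathbb EN\le6B$. ∎

**Proof of Lemma B.4.** Write $P_t=\Lambda c_+(z_t)$. We split the integral into three parts.

*Times with $P_t>r^2$.* Under $\mathsf m$, and conditionally on $c>0$, the variable $\Lambda c$ is exponential with mean $\Lambda/(\Lambda-B)\le2$. Since $M\le e^{r^2/16}$, these times contribute at most

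$$
TM(r^2+2)e^{-r^2/2}\le C\epsilon/r.
$$

*Times with $P_t\le r^2$ on irregular flights.* By Lemma B.2, the expected number of irregular flights is at most $C\epsilon/r^3$. Each contributes at most $Tr^2$.

*Times with $P_t\le r^2$ on regular flights.* By (B.1), the function $c(s)$ has at most two monotone branches. On each branch, $|c(s')-c(s)|\ge\frac B4(s'-s)^2$. A flight therefore spends time at most $4r/\sqrt{\Lambda B}$ in the set $\{0<\Lambda c\le r^2\}$. By Lemma B.3, these times contribute at most

$$
r^2\cdot\frac{4r}{\sqrt{\Lambda B}}\,(6B+1)\le C\epsilon/r.\qquad∎
$$

### B.3 Proof of Lemma B.5

We bound the second time derivative of the squared Wasserstein distance to the target. To justify the differentiation, we smooth the position, discretize the target, and regularize the transport problem.

**Step 1: regularization.** Let $\nu$ be $\Pi$ conditioned on a large ball. Choose points $q_1,\dots,q_m$ in its support such that $\nu_m=\frac1m\sum_j\delta_{q_j}$ converges weakly to $\nu$ as $m\to\infty$. All these points lie in $\mathcal K$.

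Fix $\delta>0$, and let $\xi\sim\gamma$ be independent of the process. Put $\tilde z_t=z_t+\delta\xi$, with density $\tilde\varrho_t$. Define

$$
u_t(z)=\mathbb E[v_t\mid\tilde z_t=z],\qquad\Sigma_t(z)=\operatorname{Cov}(v_t\mid\tilde z_t=z).
$$

Because of the Gaussian convolution, $\tilde\varrho_t$ is positive, and $\tilde\varrho_t$, $u_t$ and $\Sigma_t$ are smooth in $z$.

For $\psi\in\mathbb R^m$ with $\sum_j\psi_j=0$, let

$$
\phi_\psi(z)=\frac1m\log\Big(\frac1m\sum_je^{m(\langle z,q_j\rangle-\psi_j)}\Big),\qquad
\sigma_j(z)=\frac{e^{m(\langle z,q_j\rangle-\psi_j)}}{\sum_ie^{m(\langle z,q_i\rangle-\psi_i)}}.
$$

Write $\operatorname{Cov}_\sigma$ and $\operatorname{Var}_\sigma$ for the covariance and variance over an index drawn from $\sigma(z)$. Then

$$
\nabla\phi_\psi=\sum_j\sigma_jq_j,\qquad\nabla^2\phi_\psi=m\operatorname{Cov}_\sigma(q).
$$

The map $\psi\mapsto\mathbb E\phi_\psi(\tilde z_t)$ is coercive on the hyperplane $\sum_j\psi_j=0$. Its Hessian $m\,\mathbb E[\operatorname{diag}\sigma-\sigma\sigma^\top]$ is positive definite there. Its gradient is $C^1$ in $(t,\psi)$, because $\dot z_t=v_t$, the moments are bounded, and a collision at any fixed time has probability zero.

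By the implicit function theorem, the unique minimizer $\psi(t)$ is $C^1$. Write $\phi_t=\phi_{\psi(t)}$. The first-order condition is

$$
\mathbb E\,\sigma_j(\tilde z_t)=1/m\qquad\text{for all }j\text{ and }t. \tag{B.4}
$$

Define

$$
D(t)=\tfrac12\mathbb E\|\tilde z_t\|^2+\tfrac1{2m}\sum_j\|q_j\|^2-\mathbb E\phi_t(\tilde z_t).
$$

The difference $\max_j(\langle z,q_j\rangle-\psi_j)-\phi_\psi(z)$ lies in $[0,(\log m)/m]$. Kantorovich duality therefore gives

$$
0\le D(t)\le\tfrac12W_2^2(\tilde\varrho_t,\nu_m)+\frac{\log m}m. \tag{B.5}
$$

**Step 2: the second derivative.** By the envelope theorem,

$$
D'(t)=\mathbb E\langle v_t,\tilde z_t-\nabla\phi_t(\tilde z_t)\rangle.
$$

In particular $D'(0)=0$, because $v_0$ is centered and independent of $\tilde z_0$.

Apply (B.2) conditionally on $\xi$, and note that $\partial_t\nabla\phi_t=-m\operatorname{Cov}_\sigma(q,\dot\psi)$. For almost every $t$,

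$$
D''=\mathbb E\|v_t\|^2-\mathbb E\langle v_t,\nabla^2\phi_t\,v_t\rangle+I_t+\mathbb E\langle a,\tilde z_t-\nabla\phi_t\rangle, \tag{B.6}
$$

where

$$
I_t=m\,\mathbb E\operatorname{Cov}_\sigma\big(\langle u_t,q\rangle,\dot\psi\big).
$$

Here $a$ is evaluated at $(z_t,v_t)$, and the other fields are evaluated at $\tilde z_t$.

To bound $I_t$, differentiate (B.4) in $t$, multiply by $\dot\psi_j$, and sum over $j$. This gives $\mathbb E\operatorname{Cov}_\sigma(\langle u_t,q\rangle-\dot\psi,\dot\psi)=0$, so $I_t=m\,\mathbb E\operatorname{Var}_\sigma(\dot\psi)$. Consequently,

$$
0\le m\,\mathbb E\operatorname{Var}_\sigma\big(\langle u_t,q\rangle-\dot\psi\big)=\mathbb E\langle u_t,\nabla^2\phi_t\,u_t\rangle-I_t.
$$

The second and third terms of (B.6) thus sum to at most $-\mathbb E\operatorname{tr}(\Sigma_t\nabla^2\phi_t)$.

For the last term, let $Y$ equal $q_j$ with probability $\sigma_j(\tilde z_t)$, conditionally on the process and on $\xi$. By (B.4), $Y\sim\nu_m$. Since $\xi$ is centered and independent of $a$, inequality (B.3) gives

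$$
\mathbb E\langle a,\tilde z_t-\nabla\phi_t\rangle=\mathbb E\langle a,z_t-Y\rangle\le\int U\,d\nu_m-\int U\,d\varrho_t.
$$

Insert both bounds into $D(T)=D(0)+\int_0^T(T-t)D''\,dt$, and use (B.5). We obtain

$$
\int_0^T(T-t)\Big[\mathbb E\operatorname{tr}(\Sigma_t\nabla^2\phi_t)-\mathbb E\|v_t\|^2+\int U\,d(\varrho_t-\nu_m)\Big]dt\le\tfrac12W_2^2(\tilde\varrho_0,\nu_m)+\frac{\log m}m. \tag{B.7}
$$

**Step 3: the limit $m\to\infty$.** Fix $t$, and write $\phi^{(m)}$ for $\phi_t$. We claim that

$$
\liminf_{m\to\infty}\mathbb E\operatorname{tr}\big(\Sigma_t\nabla^2\phi^{(m)}\big)\ge\mathbb E\|v_t\|^2+h(\nu)-h(\tilde\varrho_t)-2H_t^v. \tag{B.8}
$$

Take a subsequence that attains the lower limit. The functions $\phi^{(m)}-\phi^{(m)}(0)$ are convex and uniformly Lipschitz. Along a further subsequence they converge locally uniformly to a convex function $\phi$, and their gradients converge almost everywhere.

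Gaussian integration by parts gives

$$
\mathbb E\|Y-\nabla\phi^{(m)}(\tilde z_t)\|^2=\frac1m\mathbb E\,\Delta\phi^{(m)}(\tilde z_t)=\frac1{m\delta}\mathbb E\langle\xi,\nabla\phi^{(m)}(\tilde z_t)\rangle\longrightarrow0.
$$

Since $Y\sim\nu_m$, the map $\nabla\phi$ pushes $\tilde\varrho_t$ to $\nu$. The Jacobian equation then yields

$$
\mathbb E\log\det\nabla^2\phi(\tilde z_t)=h(\nu)-h(\tilde\varrho_t).
$$

Both entropies are finite, because both densities are bounded and have finite second moments.

Let $\vartheta$ be a smooth, compactly supported cutoff with values in $[0,1]$. The matrix field $\vartheta\tilde\varrho_t\Sigma_t$ is smooth and positive semidefinite. The Hessians $\nabla^2\phi^{(m)}$ converge to $D^2\phi$ as distributions, and the singular part of $D^2\phi$ is positive semidefinite. Testing against this field and letting $\vartheta\uparrow1$ gives

$$
\liminf_m\mathbb E\operatorname{tr}\big(\Sigma_t\nabla^2\phi^{(m)}\big)\ge\mathbb E\operatorname{tr}\big(\Sigma_t\nabla^2\phi\big).
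$$

A Gaussian maximizes entropy among laws with a given covariance. Conditioning on $\tilde z_t$ instead of $(z_t,\xi)$ can only decrease the expected relative entropy. Therefore

$$
\mathbb E\big[\|v_t\|^2-(d+1)-\log\det\Sigma_t\big]\le2\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(v_t\mid\tilde z_t)\,\|\,\gamma\big)\le2H_t^v.
$$

Since $H_t^v\le\log M$, this also shows that $\Sigma_t$ is positive definite almost surely.

Finally, apply $s\ge1+\log s$ to the eigenvalues of $\Sigma_t^{1/2}\nabla^2\phi\,\Sigma_t^{1/2}$ to get

$$
\operatorname{tr}(\Sigma_t\nabla^2\phi)\ge(d+1)+\log\det\Sigma_t+\log\det\nabla^2\phi.
$$

The last four displays prove (B.8).

**Step 4: removing the regularization.** The trace term in (B.7) is nonnegative. Fatou's lemma and (B.8) therefore give

$$
\int_0^T(T-t)\Big[\int U\,d\varrho_t-h(\tilde\varrho_t)-\mathcal F(\nu)-2H_t^v\Big]dt\le\tfrac12W_2^2(\tilde\varrho_0,\nu).
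$$

Now let $\delta\to0$. The functional $-h$ is lower semicontinuous under $W_2$ convergence, and it is bounded below in terms of the second moment. So Fatou's lemma lets us replace $\tilde\varrho_t$ by $\varrho_t$.

Last, let the ball that defines $\nu$ grow to the whole space. Then $W_2(\nu,\Pi)\to0$ and $\mathcal F(\nu)-\mathcal F(\Pi)=\mathrm{KL}(\nu\|\Pi)\to0$. Multiplying by $2/T^2$ proves the lemma. ∎

### B.4 Proof of Lemma B.6

Let $t_0\le T$ be the time remaining in the stage, and let $\lambda(s)$ be the rate (3.3) along the flight. One query evaluates $\lambda(s)$, and it also gives the normal needed if a collision occurs at time $s$. We must sample the first point in $[0,t_0]$ of a Poisson process with intensity $\lambda(s)$.

Since $\|v_s\|\le A+BT$, we have $\lambda(s)\le6\Lambda\max\{A,r\}$. On an irregular flight we thin a homogeneous process with this rate. The expected cost is at most $18\Lambda A$.

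On a regular flight, $\lambda(s)$ is nondecreasing. Indeed, if $\lambda(s)>0$, then $c(s)>0$ and $\dot c(s)>0$. By (B.1), $c(s')>0$ and $\dot c(s')\ge\dot c(s)$ for all $s'>s$.

Starting from $[0,t_0]$, process an interval $[s_1,s_2]$ as follows.

- Evaluate $\lambda(s_2)$. Call the interval *heavy* if $(s_2-s_1)\lambda(s_2)>1$.
- If it is not heavy, simulate the process on it by thinning at rate $\lambda(s_2)$. This takes at most one more query in expectation.
- If it is heavy, process its left half. Then process its right half if no point was found.

The procedure is exact. Heavy intervals occur on at most $C\log(\Lambda r)$ dyadic levels.

On each level, monotonicity implies that the heavy intervals form a final segment $I_1,I_2,\dots$. Each of $I_2,I_3,\dots$ has integrated intensity greater than $1$. For $j\ge2$, the interval $I_j$ is visited only if $I_2,\dots,I_{j-1}$ contain no point, which has probability at most $e^{-(j-2)}$. So fewer than three heavy intervals are visited per level in expectation.

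Every visited interval other than the root is a child of a visited heavy interval. The expected number of queries is therefore at most $C\log(\Lambda r)\le C\log(r/\epsilon)$. ∎

## C Proof of Theorem 4

**(a)** Integration by parts gives $d=\mathbb E_{\pi_f}\langle x,\nabla f(x)\rangle\le GR$.

A log-concave vector with $\mathbb E\|x\|^2\le R^2$ satisfies $\mathbb P(\|x\|>tR)\le e^{1-t}$ for $t>1$ (Lovász and Vempala, 2007, Lemma 5.17). Put $\bar R=R(1+\log(2/\epsilon))$. The ball of radius $\bar R$ then has $\pi_f$-mass at least $1-\epsilon/2$.

Let $\pi$ be the target (1.1) with $\mu=\bar R^{-2}$. Draw independent proposals with Algorithm 1 at KL error $\epsilon^2/50$, hence at total variation error at most $\epsilon/10$. Accept a proposal $x$ with probability

$$
e^{(\mu\|x\|^2-1)/2}\,\mathbf 1\{\|x\|\le\bar R\},
$$

and return the first accepted proposal.

For exact proposals from $\pi$, the acceptance probability is at least $e^{-1/2}(1-\epsilon/2)>0.45$. The accepted law is then $\pi_f$ conditioned on the ball, which is within $\epsilon/2$ of $\pi_f$.

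For our approximate proposals, the acceptance probability is at least $0.4$. The accepted law changes by at most $2(\epsilon/10)/0.45<\epsilon/2$ in total variation. So the total error is at most $\epsilon$, and the expected number of proposals is at most $2.5$.

Here $\kappa=G^2\bar R^2\ge\max\{d,\log(1/\epsilon)\}$. By Theorem 1, each proposal costs $O(G\bar R\log^2(G\bar R/\epsilon))$ queries in expectation. Wald's identity gives the stated bound.

**(b)** The gauge $f(x)=\|x\|_K$ is convex and $1$-Lipschitz, and

$$
e^{-\|x\|_K}=\int_0^\infty e^{-t}\,\mathbf 1\{x\in tK\}\,dt.
$$

Hence a sample from $\pi_f$ has the form $\Gamma X$, where $X$ is uniform on $K$ and $\Gamma$ is an independent $\mathrm{Gamma}(d+1)$ variable. Its second moment is at most $(d+1)(d+2)R^2$. Part (a) therefore samples $\pi_f$ within the stated number of queries.

For uniform $X$, the variable $\|X\|_K^d$ is uniform on $[0,1]$ and independent of $X/\|X\|_K$. So if $x\sim\pi_f$ and $s$ is an independent uniform variable on $[0,1]$, then $s^{1/d}x/\|x\|_K$ is uniform on $K$. This last transformation costs one query and does not increase total variation distance. ∎
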